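# A Short Proof of the Structure Theorem for Poisoning Attacks on Linear Regression over Cumulative Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index predicts the rank of a key with a regression model, and an attacker can degrade the prediction by adding poison keys. For least-squares lines, Sato, Aumüller, and Matsui (2026) proved that in every optimal attack, each poison is joined to a legitimate key by a chain of consecutive integers. Their proof differentiates the closed form of the loss and determines a sign through covariance identities. We make three contributions. (i) We prove the theorem at full strength by taking a weighted average of two regression lines. (ii) We show that this argument also covers duplicate keys and extends to other error norms. (iii) We give short proofs of the theorems behind their upper bound on the attack impact. One of those theorems needs a correction, which leaves the bound valid.

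## 1 Introduction

Learned indexes [1] locate a key in a sorted array by evaluating a model of the cumulative distribution function (CDF) and then searching near the predicted position. The model is often a line fitted by minimizing the mean squared error (MSE).

Kornaropoulos, Ren, and Tamassia [2] showed that a few inserted keys can greatly increase this error. Their single-point attack tries only the integers next to legitimate keys. Sato, Aumüller, and Matsui [3] justified this restriction and extended it to any number of poisons. Their structure theorem [3, Theorem 2] makes the number of candidate optimal attacks independent of the width of the key range.

The proof in [3] rests on a computation specific to the MSE, which suggests two questions:

- Can the theorem be proved without that computation?
- Which properties of the loss does it need?

We show that two properties suffice: the best line has positive slope, and the squared norm is strictly convex. Suppose a group of keys can be shifted one step in either direction. Fit a line to each of the two shifted sets, and average the predictions with weights that cancel the shifts. The result is a linear prediction for the original set, and its error is smaller than the larger of the two errors. So one of the shifts is a better attack.

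This paper contains the following results.

- We derive the single-point and multi-point structure theorems from one short lemma. **The complete proof of the main theorem consists of Lemma 1 and the proof of Theorem 2.**
- We apply the same argument to duplicate keys and to all $\ell_q$ errors.
- As a supplement, we reprove the remaining theorems behind the upper bound of [3] and correct a threshold in one of them.

**Summary of Proofs.** Table 1 compares the two proofs of the structure theorem. Our theorem numbers match those of [3].

*Table 1: The steps of the two proofs.*

| Step | Proof in [3] | This paper |
|---|---|---|
| Competing attacks | Shift a block by $\pm1$ | The same |
| Comparing losses | Differentiate the closed form, extract a factor, differentiate again | Average two predictions |
| Strict inequality | An identity for the covariances inside and outside the block | The two predictions differ |
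| Conclusion | Three monotonicity cases | Immediate |

Section 2 reviews earlier work, and Section 3 sets up the problem. Sections 4 and 5 treat single-point and multi-point attacks. Section 6 discusses extensions, Section 7 lists limitations, and Section 8 concludes.

## 2 Related Work

We review attacks on learned indexes first, and then the convexity arguments closest to ours.

### 2.1 Attacks on Learned Indexes

The poisoning problem was posed in [2]. The structure theorems, the relaxation that allows duplicates, and the upper bound are due to [3]. So is the idea of comparing an attack with its two shifts, which we keep. Shifts of blocks that contain legitimate keys appear in the proof of [3, Theorem 7].

The same authors later studied the maximum error, which governs the PGM-index [4]. Their Lemma 1 states that one of the two shifts of a block does not decrease that error. Its proof, as sketched there, considers the sets of feasible lines in a transformed parameter space. This is the closest earlier argument to ours. It concerns a different loss and gives a non-strict inequality, so it describes *some* optimal attack. The theorem of [3] describes *every* optimal attack. Section 6 recovers the structure theorem of [4] from our argument.

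### 2.2 Convexity Arguments for Ordered Samples

Our lemma is a strict quasiconvexity statement [5, Section 3.4]. Its choice of weights is the standard one for showing that perspective and linear-fractional maps preserve convex sets [5, Section 2.3.3]. Convexity has also long been used to minimize the correlation between an ordered sample and fixed scores, for example in Mallows's proof of the minimum of the Shapiro–Wilk statistic [6, Lemma 3]. Our contribution is to apply these ideas directly to poisoning. None of our proofs relies on a result of [2–6].

## 3 Problem Statement and Existing Proof

### 3.1 Problem Statement

The following definitions are those of [2, 3], in vector notation.

**Definition 1 (Linear Regression on CDFs).** A *key vector* is a vector $\mathbf x\in\mathbb R^m$ with $x_1\le\dots\le x_m$ and $x_1<x_m$. Its rank vector is $\mathbf r=(1,\dots,m)$. A *prediction* for $\mathbf x$ is a vector $w\mathbf x+b\mathbf 1$ with $w,b\in\mathbb R$. The loss of $\mathbf x$ is
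$$
E(\mathbf x)=\min_{w,b}\ \frac1m\,\|w\mathbf x+b\mathbf 1-\mathbf r\|^2 .
$$
The loss of a set or multiset of keys is the loss of its sorted vector.

The best slope is positive, as the usual least-squares formula shows:
$$
w^*=\frac{\sum_{i<j}(x_j-x_i)(j-i)}{\sum_{i<j}(x_j-x_i)^2}>0. \tag{1}
$$

**Definition 2 (Poisoning Problem).** Let $\mathcal K=\{k_1<\dots<k_n\}\subset\mathbb N$, with $n\ge2$, be the *legitimate keys*, and let $\lambda\in\mathbb N$ be the budget. An *attack* is a set $\mathcal P$ of at most $\lambda$ integers, called *poisons*, that lie strictly between $k_1$ and $k_n$ and outside $\mathcal K$. An attack is *optimal* if it maximizes $E(\mathcal K\cup\mathcal P)$.

### 3.2 Existing Proof

The proof in [3, Appendices A and B] starts from $E=\mathrm{Var}_R-\mathrm{Cov}_{XR}^2/\mathrm{Var}_X$ and translates a block of keys by a real parameter. It isolates the factor that determines the sign of the derivative and differentiates that factor again. An identity then expresses the result through the covariances of the block and of its complement. It follows that the loss is increasing, decreasing, or first decreasing and then increasing. Lemma 1 below replaces this whole analysis.

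## 4 Optimality of the Single-Point Attack

**Theorem 1.** *If $\lambda=1$, every optimal attack is contained in $\{k-1,\,k+1 : k\in\mathcal K\}$.*

This theorem and its multi-point version both follow from one lemma.

**Lemma 1.** *Let $\mathbf x-\mathbf d$ and $\mathbf x+\mathbf d$ be key vectors, where $\mathbf d\ne\mathbf 0$ and $d_1=d_m=0$. Then*
$$
E(\mathbf x)<\max\{E(\mathbf x-\mathbf d),\,E(\mathbf x+\mathbf d)\}.
$$

*Proof.* Let
$$
\mathbf u=w(\mathbf x-\mathbf d)+b\mathbf 1,\qquad \mathbf v=w'(\mathbf x+\mathbf d)+b'\mathbf 1
$$
be the best predictions for the two vectors. By (1), $w,w'>0$. We have $\mathbf u\ne\mathbf v$: otherwise the two lines would agree at $x_1$ and $x_m$, hence coincide, and then $\mathbf v-\mathbf u=2w\mathbf d\ne\mathbf 0$.

Put $\theta=w'/(w+w')\in(0,1)$. The terms in $\mathbf d$ cancel in $\theta\mathbf u+(1-\theta)\mathbf v$, so this vector is a prediction for $\mathbf x$. Since the squared norm is strictly convex,
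$$
E(\mathbf x)\le\frac1m\|\theta\mathbf u+(1-\theta)\mathbf v-\mathbf r\|^2
<\theta E(\mathbf x-\mathbf d)+(1-\theta)E(\mathbf x+\mathbf d). \tag{2}
$$
The right side is at most the larger of the two losses. ∎

*Proof of Theorem 1.* Let $\{p\}$ be an attack with $p-1,p+1\notin\mathcal K$, and let $\mathbf x$ be the key vector of $\mathcal K\cup\{p\}$. Then $\{p-1\}$ and $\{p+1\}$ are attacks too. Their key vectors are $\mathbf x-\mathbf d$ and $\mathbf x+\mathbf d$, where $\mathbf d$ is the unit vector at the position of $p$. By Lemma 1, one of them is better than $\{p\}$. ∎

## 5 Multi-Point Attacks

Section 5.1 proves the main theorem. Section 5.2 turns to the upper bound and is not needed for it.

### 5.1 Structure of Optimal Attacks

A *run* of a set of integers is a maximal subset of consecutive integers.

**Theorem 2 (Main Theorem).** *Let $\mathcal P^*$ be any optimal attack. Then every run of $\mathcal K\cup\mathcal P^*$ begins or ends with a legitimate key. In particular,*
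$$
\forall p\in\mathcal P^*\ \ \exists k\in\mathcal K:\quad
\{\min(p,k)+1,\dots,\max(p,k)-1\}\subseteq\mathcal P^*. \tag{3}
$$

Statement (3) is exactly [3, Theorem 2]. The statement about runs is slightly stronger.

*Proof.* Let $\mathbf x$ be the key vector of $\mathcal K\cup\mathcal P^*$. Suppose both ends of a run $\{l,\dots,h\}$ are poisons, where possibly $l=h$. Then $k_1<l\le h<k_n$. The integers $l-1$ and $h+1$ are unoccupied, so they also lie strictly between $k_1$ and $k_n$. Hence
$$
\mathcal P_-=(\mathcal P^*\setminus\{h\})\cup\{l-1\},\qquad
\mathcal P_+=(\mathcal P^*\setminus\{l\})\cup\{h+1\}
$$
are attacks. Each translates the run by one step without passing another key. Their key vectors are therefore $\mathbf x-\mathbf d$ and $\mathbf x+\mathbf d$, where $\mathbf d$ is $1$ at the positions of the run and $0$ elsewhere. The run contains neither $k_1$ nor $k_n$, so $d_1=d_m=0$. By Lemma 1, $\mathcal P_-$ or $\mathcal P_+$ is better than $\mathcal P^*$, a contradiction.

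For (3), take $k$ to be a legitimate key nearest to $p$ within the run of $p$. ∎

### 5.2 Upper Bound on the Attack Impact

The upper bound of [3] uses the following relaxation.

**Definition 3 (Relaxed Problem).** A *relaxed attack* is a multiset $\mathcal P$ of at most $\lambda$ integers in $[k_1,k_n]$. It is *optimal* if it maximizes $E(\mathcal K\uplus\mathcal P)$, where $\uplus$ is the multiset sum.

**Theorem 3.** *Every poison in an optimal relaxed attack belongs to $\mathcal K$.*

*Proof.* Suppose a poison $p$ is not in $\mathcal K$. Let $\mathbf x$ be the key vector, and let $\mathbf d$ be the indicator of the positions with $x_i=p$. Since the keys are integers and $k_1<p<k_n$, both $\mathbf x\pm\mathbf d$ are key vectors of relaxed attacks, and $d_1=d_m=0$. By Lemma 1, one of them has larger loss. ∎

The next three theorems are proved in Appendix A. Write $F_w(\mathbf x)=\min_b\frac1m\|w\mathbf x+b\mathbf 1-\mathbf r\|^2$ for the loss at a fixed slope $w$.

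**Theorem 4.** *Every optimal relaxed attack has exactly $\lambda$ poisons.*

**Theorem 5.** *For each key vector $\mathbf x$, the function $w\mapsto F_w(\mathbf x)$ is a convex quadratic.*

**Theorem 6.** *Fix $w>0$ and put $D=w(k_n-k_1)/(n+\lambda)$. Let $\mathcal P$ maximize $F_w(\mathcal K\uplus\mathcal P)$ among the multisets of exactly $\lambda$ elements of $\mathcal K$. Then (i) all poisons are equal, or (ii) all poisons lie in $\{k_1,k_n\}$. Moreover, (i) holds if $D<1$, and (ii) holds if $D\ge2$.*

**A Correction.** Theorem 6 of [3] asserts (ii) whenever $D\ge1$. This fails for $\mathcal K=\{0,5,6,7,12\}$, $\lambda=1$, and $w=1/2$, where $D=1$. A poison at $6$ gives $F_w=1/2$, while a poison at $0$ or $12$ gives $F_w=5/12$. The cause is a missing factor $2$ on the terms involving $R_i$ in Case 2.2 of [3, Appendix C].

The bound itself is unaffected. By Theorems 3, 4, and 6, for every $w>0$ the loss of any attack is at most the maximum of $F_w$ over the $O(n+\lambda)$ multisets of types (i) and (ii). The algorithms of [3] maximize over both types at every slope, so they do not use the threshold.

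## 6 Discussion

**On Other Loss Functions.** Replace the MSE in Definition 2 by the $\ell_q$ norm of the residuals, where $1\le q\le\infty$.

Every best line still has positive slope. Indeed, if $w\le0$, the residuals $wx_i+b-i$ are strictly decreasing in $i$. The keys are distinct, so there is a real $c$ such that the $i$-th residual has the sign of $c-x_i$ for every $i$. For small $\varepsilon>0$, adding $\varepsilon(x-c)$ to the line shrinks every nonzero residual and keeps a zero residual at zero. This lowers the norm.

For $1<q<\infty$, the $q$-th power of the norm is strictly convex, so the proofs of Theorems 1 and 2 apply unchanged.

For $q\in\{1,\infty\}$, the same averaging gives $E(\mathbf x)\le\theta E(\mathbf x-\mathbf d)+(1-\theta)E(\mathbf x+\mathbf d)$ with $0<\theta<1$. In the proof of Theorem 2, this forces $\mathcal P_-$ to be optimal as well. An optimal attack with the smallest sum of poisons therefore satisfies the conclusion of Theorem 2. The case $q=\infty$ gives [4, Theorem 1].

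**On Convexity.** The authors of [3] leave open whether the MSE loss $p\mapsto E(\mathcal K\cup\{p\})$ is convex between consecutive legitimate keys. It need not be, so the maximum in Lemma 1 cannot be replaced by the plain average.

Take $\mathcal K=\{1,\dots,s\}\cup\{M\}$ with $M=10\lceil s^{7/4}\rceil$, and take $p=\tau M$ with $\tau\in\{0.7,0.8,0.9\}$. As $s\to\infty$, the pair sums defined in Appendix A satisfy $G\sim s^3/6$ and $Q\sim sM^2(1+\tau^2)$. By (5),
$$
E(\mathcal K\cup\{p\})=a_s-c_s\,\frac{1+o(1)}{1+\tau^2},
$$
where $a_s$ and $c_s>0$ do not depend on $\tau$. Since $1/1.49+1/1.81>2/1.64$, for large $s$ the loss at $0.8M$ exceeds the average of the losses at $0.7M$ and $0.9M$.

## 7 Limitations and Future Work

Lemma 1 rules out attacks that are midpoints of two others, but it does not say how to divide the budget among the remaining locations. In particular, we do not settle the conjecture of [3] that some optimal relaxed attack uses only $k_1$, $k_n$, and one interior key. Theorem 6 applies to a fixed slope, whereas the conjecture lets the slope respond to the attack. The cancellation in Lemma 1 also depends on the model being linear.

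## 8 Conclusion

The structure of optimal poisoning attacks follows from averaging two regression lines. The argument needs only a positive slope and a strictly convex loss, and it treats single poisons, multiple poisons, and duplicate keys in the same way.

## Appendix A: Proofs for the Upper Bound

For a key vector $\mathbf x\in\mathbb R^m$, define the pair sums
$$
G=\sum_{i<j}|x_i-x_j|=\sum_i(2i-m-1)x_i,\qquad Q=\sum_{i<j}(x_i-x_j)^2>0 .
$$
The keys have variance $Q/m^2$, the ranks have variance $(m^2-1)/12$, and their covariance is $G/(2m)$. Since $F_w(\mathbf x)$ is the variance of $w\mathbf x-\mathbf r$,
$$
F_w(\mathbf x)=\frac{m^2-1}{12}-\frac wm\,G+\frac{w^2}{m^2}\,Q. \tag{4}
$$
Minimizing over $w$ gives
$$
E(\mathbf x)=\frac{m^2-1}{12}-\frac{G^2}{4Q}. \tag{5}
$$

*Proof of Theorem 4.* It suffices to show that every key vector has a key whose duplication strictly increases $E$. As in [3, Lemma 3], we average over the duplicated key and estimate a sum over triples. The pair sums shorten the calculation.

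Duplicating $x_i$ adds $S_i=\sum_j|x_i-x_j|$ to $G$ and $T_i=\sum_j(x_i-x_j)^2$ to $Q$. We have $\sum_iS_i=2G$ and $\sum_iT_i=2Q$.

Expand $\sum_iS_i^2$. The square terms total $2Q$. The cross terms of a triple of keys with consecutive gaps $a,b$ total
$$
2\bigl(a(a+b)+ab+b(a+b)\bigr)=\tfrac53\bigl(a^2+b^2+(a+b)^2\bigr)-\tfrac43(a-b)^2 .
$$
Each pair lies in $m-2$ triples, so
$$
\sum_iS_i^2\le2Q+\tfrac53(m-2)Q=\tfrac13(5m-4)Q .
$$

Put $t=G^2/Q$. Since $E\ge0$, (5) gives $t\le(m^2-1)/3$. Therefore
$$
\begin{aligned}
\min_i\frac{(G+S_i)^2}{Q+T_i}
&\le\frac{\sum_i(G+S_i)^2}{\sum_i(Q+T_i)}
\le\frac{(m+4)t+(5m-4)/3}{m+2}\\
&\le t+\frac{2m^2+5m-6}{3(m+2)}
<t+\frac{2m+1}{3}.
\end{aligned}
$$
Duplicate a key that attains the minimum. The first term of (5) grows by $(2m+1)/12$, and the subtracted term grows by strictly less. ∎

*Proof of Theorem 5.* This follows from (4), because $Q>0$. ∎

*Proof of Theorem 6.* Let $m=n+\lambda$ and $\psi(z)=z^2-z$. Rescale the keys to $y_i=w(x_i-k_1)/m\in[0,D]$. By (4), $\mathcal P$ maximizes
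$$
\sum_{i<j}\psi(|y_i-y_j|).
$$

**Step 1: no two poisons are at a distance $\delta\in(0,1)$.** This is the exchange argument of [3]. Consider moving the first poison onto the second, and, separately, the second onto the first. When we add the two changes in the objective, the terms involving other keys cancel, leaving $-2\psi(\delta)>0$. So one of the moves increases the objective.

**Step 2: no poison lies in $[1,D)$.** Suppose a poison lies at $p=\alpha+(1-\alpha)D<D$, where $\alpha\in(0,1]$. The function $\psi$ is convex and satisfies $\psi(1-y)=\psi(y)$. For every other key $y\in[0,D]$,
$$
\psi(|p-y|)\le\psi(p-y)\le\alpha\psi(1-y)+(1-\alpha)\psi(D-y)=\alpha\psi(y)+(1-\alpha)\psi(D-y).
$$
The first inequality is strict for the legitimate key $y=D$. Summing over $y$ shows that moving the poison to $0$ or to $D$ increases the objective. By reflection, no poison lies in $(0,D-1]$ either.

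Suppose (ii) fails, so that some poison $p$ lies in $(0,D)$. Step 2 gives $D-1<p<1$, and in particular $D<2$. Every point of $[0,D]$ is then at distance less than $1$ from $p$, so Step 1 gives (i). Finally, if $D<1$, Step 1 gives (i) directly. ∎
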